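# Local Learning with Discrete Multi-Valued Neurons in Polynomially Many Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning rule is local if each synapse observes only its own input, the output of the neuron, and the desired output. The perceptron and winnow rules are local but can make exponentially many mistakes, and the known polynomial algorithms are not local. A randomized local rule is presented which learns every $n$-input $k$-ary weighted multilinear threshold function on a single $k$-ary neuron with $O(n^3(n+k)^2\log^4(n+k))$ expected mistakes. The bound is independent of height, width and separation, and holds against a teacher who sees all of the weights. The rule uses a random signal which is shared by the synapses and is independent of the data. For fixed $k$, doing without this signal takes $\Theta(\log n)$ bits of output precision. For real inputs with margin $\gamma$ the rule remains polynomial in $n$ and $\log(1/\gamma)$, provided the inputs are nonnegative. With signed inputs, every local rule can be forced to make $1/\gamma^2$ mistakes.

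## 1 Introduction

Obradovic and Parberry [8] modelled analog neurons of limited precision by $k$-ary neurons, and extended to them the perceptron rule and Littlestone's winnow rule [5]. In both rules a synapse adjusts its weight without consulting the other synapses. Neither has a polynomial mistake bound for all targets. Maass and Turán [6] obtained such a bound by convex optimization, using a central processor which reads the whole of each example. They also proved that a class of distributed rules, including the perceptron and winnow, is exponentially slow. Schmitt [11] and Servedio [12] gave further lower bounds. Servedio, working in the PAC model, conjectured that no local algorithm learns threshold functions efficiently.

We show that locality, understood as a restriction on what a synapse can observe, is compatible with a polynomial mistake bound. Our synapses have polynomial memory and share a random signal, so the result does not address narrower readings of the conjecture. The difficulty is that a synapse can influence the others only through the mistakes of the neuron, and these are chosen by an adversary. The adversary can silence a synapse by setting its input to zero. If several synapses signal at once, it can choose which one to obey.

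We overcome this with the fingerprinting codes of Boneh and Shaw [1] and Tardos [14], in the interactive form of Fiat and Tassa [4] and Steinke and Ullman [13]. Signalling through actions has also been used in multiplayer bandit problems, for example by Boursier and Perchet [2], where no adversary controls the channel.

Three sections follow. The first defines local learning. The second presents the learning rule and its mistake bound, together with a deterministic version for neurons with more output levels. The third shows that the rule's two assumptions are needed: nonnegative inputs, and either a shared signal or additional levels.

## 2 A Framework for Local Learning

Let $k\ge2$ and $\mathbf Z_k=\{0,\dots,k-1\}$. A *$q$-level neuron* has real weights $w_1,\dots,w_n$ and thresholds $t_1\le\dots\le t_{q-1}$. The *level* of a real number is the number of thresholds which do not exceed it. The *output* $p$ of the neuron on input $x$ is the level of $w\cdot x$. The functions $f:\mathbf Z_k^n\to\mathbf Z_k$ computed by $k$-level neurons are the *$k$-ary weighted multilinear threshold functions*. The weights and thresholds are then a *representation* of $f$.

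Unless stated otherwise, the learner is a $k$-level neuron and its *prediction* is its output. When $q>k$ levels are allowed, the prediction is $\rho(p)$ for a fixed nondecreasing map $\rho$ from $\mathbf Z_q$ onto $\mathbf Z_k$.

A *local rule* consists of $n$ *synapses* and a *threshold unit*. Each has its own memory and may have an independent private random tape. A target $f$ is learned in *trials* of the following form.

1. A *shared signal* is drawn from a fixed distribution, independently of the past, and shown to all units.
2. Synapse $i$ chooses $w_i$, and the threshold unit chooses the thresholds.
3. The *teacher* chooses a *counterexample*, that is, an input $x$ on which the prediction differs from $f(x)$. If there is none, learning terminates.
4. The pair $(p,f(x))$ is broadcast to all units, and synapse $i$ is also told $x_i$.

There is no other communication. Each completed trial counts as one *mistake*. The teacher has unlimited computing power. It knows the rule, the target, the whole past, and the present weights and thresholds. It is shown the present shared signal only after choosing $x$.

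The $k$-ary perceptron and winnow algorithms of [8] are deterministic local rules. Their repeated sweep through $\mathbf Z_k^n$ is one possible teacher.

## 3 A Local k-ary Learning Rule

Our rule simulates a central learner $A$, which sees whole counterexamples. The following lemma is essentially due to Maass and Turán [6].

**Lemma 3.1** *There is a deterministic polynomial time central learner $A$, whose hypotheses are $k$-level neurons, which learns every $n$-input $k$-ary weighted multilinear threshold function with at most $M=O((n+k)^2\log(n+k))$ mistakes.*

**Proof:** Let $D=n+k-1$. By perturbing the thresholds and scaling, we may assume that a representation of $f$ satisfies $t_{j+1}\ge t_j+1$, that $w\cdot x\ge t_j+1$ whenever $f(x)\ge j$, and that $w\cdot x\le t_j-1$ whenever $f(x)<j$. By Cramer's rule this system has a solution with coordinates of magnitude at most $(Dk)^D$. The set of representations of $f$ is convex and contains the ball of radius $1/(2nk)$ about this solution.

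Suppose a convex set in $\mathbf R^D$ contains a ball of radius $r$ within distance $R$ of the origin. Vaidya's algorithm [15] finds a point of the set in polynomial time, using $O(D\log(DR/r))$ separating hyperplanes. A query with unordered thresholds is separated at once. Any other query is used as a hypothesis. A counterexample supplies the violated inequality $w\cdot x\ge t_{p+1}$ if $p<f(x)$, and $w\cdot x<t_p$ if $p>f(x)$. □

Every unit keeps a copy of a *common state*, which is computed from the broadcasts and shared signals alone. It contains the state of $A$, some partly filled *records* of counterexamples, and a set $B$ of *busy* synapses.

A busy synapse owes the $\lceil\log_2k\rceil$ bits of one stored input to one record. One of these bits is *open*, and we denote its value by $d_i$. Among the units, only synapse $i$ knows $d_i$. Records are maintained by the procedures in Figure 1. A star marks a step which uses private information.

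```
procedure capture
   create a record with label f(x), with entry 0 for each i ∈ B,
      and with blanks elsewhere;
   for each i ∉ B do
*     synapse i stores x_i;
      add i to B and open its first bit;
   finish.

procedure accept(i, β)
   enter β in the record of synapse i as the value of its open bit;
   if that was its last bit then remove i from B
      else open its next bit;
   finish.

procedure finish
   if some record has no blanks then
      give it to A as a counterexample; erase all records; B := ∅.
```

Figure 1: Maintaining the Records.

A capture is *valid* if the present input $x$ is zero on $B$ and is a counterexample to the hypothesis of $A$. A call accept$(i,\beta)$ is *valid* if $\beta=d_i$. If a false record would make $A$ fail or exceed its time bound, we let $A$ keep its hypothesis. Put
$$K=Mn^2\lceil\log_2k\rceil .$$

**Lemma 3.2** *As long as all calls since the start of $A$ have been valid, there have been at most $M(n+1)$ captures, and at most $K$ bits have been opened.*

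**Proof:** Divide the run into phases at the moments when a record is given to $A$. Each such record is a true counterexample, since it was created in the phase which it ends. A phase containing a capture has an incorrect hypothesis, so there are at most $M$ such phases.

Within a phase no record disappears. Every incomplete record is owed a bit by some synapse, and no synapse owes bits to two records. Hence a phase creates at most $n$ records with blanks, and at most one without. Each record needs at most $n\lceil\log_2k\rceil$ bits. □

Thus we need not hear from any particular synapse. It is enough to force the teacher either to allow a capture or to reveal some open bit.

Let $\varepsilon=1/(4n)$ and $Z=2\ln(4n-1)$. The shared signal consists of a number $\pi\in[\varepsilon,1-\varepsilon]$ with density
$$\frac1{Z\pi(1-\pi)},$$
together with $2n$ bits $\xi_{i,\beta}$, for $1\le i\le n$ and $\beta\in\{0,1\}$. Given $\pi$, these bits are independent with mean $\pi$. This is a Tardos code [14], with a density of the kind used by Peter, Tsfadia and Ullman [9].

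The rule is shown in Figure 2. A busy synapse takes a very large positive or negative weight according to $\xi_{i,d_i}$. The other bit $\xi_{i,1-d_i}$ affects nothing that the teacher can see. The common state contains a *credit* $C_{i,\beta}$ for each possible value of each open bit. Both credits are set to 1 when the bit is opened. The rule restarts after every *epoch* of $L=\lceil256\,nZK\ln(8K)\rceil$ trials.

```
procedure local_learning(n, k)
   repeat
      restart A; erase all records; B := ∅;
      for trial := 1 to L do
         (u_1,…,u_n, t_1,…,t_{k−1}) := the hypothesis of A;
         H := 1 + max_j |t_j| + (k−1) Σ_i |u_i|;
         receive the shared signal (π, ξ);
         for each i ∉ B do w_i := u_i;
*        for each i ∈ B do w_i := (2 ξ_{i,d_i} − 1) H;
         Output ⟨w_1,…,w_n, t_1,…,t_{k−1}⟩ and wait for a mistake;
         local_update(p, f(x)).

procedure local_update(p, f(x))
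   if p > f(x) then a := 1 else a := 0;
   for each i ∈ B and β ∈ {0,1} do
      C_{i,β} := C_{i,β} (1 + ε a (ξ_{i,β} − π));
   if ξ_{i,β} ≠ a for all i ∈ B and β ∈ {0,1} then capture
      else while C_{i,β} ≥ 4K for some i ∈ B and β do accept(i, β).
```

Figure 2: The Local $k$-ary Learning Rule.

The rule is local, since in the starred steps each synapse uses only its own input and the common state.

**Lemma 3.3** *Every capture made in Figure 2 is valid.*

**Proof:** Suppose a capture occurs with $a=0$. Then all busy weights equal $H$. If some busy input were nonzero, we would have $w\cdot x>t_{k-1}$ and hence $p=k-1$, contradicting $p<f(x)$. If $a=1$, all busy weights equal $-H$, and a nonzero busy input would give $p=0$, contradicting $p>f(x)$. So $x$ is zero on $B$, and $w\cdot x=u\cdot x$. □

**Theorem 3.4** (The Local Convergence Theorem) *For every $n$-input $k$-ary weighted multilinear threshold function, every teacher, and every integer $j\ge1$, the rule in Figure 2 terminates within $jL$ mistakes with probability at least $1-2^{-j}$. The expected number of mistakes is*
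$$O\big(n^3(n+k)^2\log^4(n+k)\big),$$
*and is $O(n^5\log^3n)$ when $k=2$. The unit-cost time per trial is polynomial in $n$ and $k$.*

**Proof:** It suffices to show that an epoch terminates learning with probability at least $1/2$, whatever happened before it. We may fix the coins of the teacher. Call $v=(\xi_{i,d_i})_{i\in B}$ the *played* vector. Given the past, the weights depend only on $v$, so $a$ is a function $a(v)$.

Learning may terminate early, while $B\neq\emptyset$. For the analysis we then continue with a fictitious trial, in which $a=1$ iff $v$ is all ones. Such a trial causes no capture. We stop this extended run when one of the following occurs.

- *Success:* $B=\emptyset$ and the hypothesis of $A$ computes $f$.
- *Error:* a false credit $C_{i,1-d_i}$ reaches $4K$. We stop before any bit is accepted on that trial.

Until the run stops all calls are valid, so Lemma 3.2 applies.

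We first bound the probability of error. Given the past, $\pi$ and $v$, the bit $\xi_{i,1-d_i}$ has mean $\pi$. The false credit of each opened bit is therefore a nonnegative martingale starting at 1. By the maximal inequality, it reaches $4K$ with probability at most $1/(4K)$. At most $K$ bits are opened, so the probability of error is at most $1/4$.

Next we bound the length of the run. Freeze the credits of a bit when it is accepted or erased, and define
$$\Phi=3\cdot(\text{number of captures})+\sum_{\text{bits opened}}\ln(\text{credit of the true value}).$$
Initially $\Phi=0$. No credit exceeds $8K$, so throughout the run
$$\Phi\le3M(n+1)+K\ln(8K)\le4K\ln(8K).$$
We claim that every trial increases $\Phi$ by at least $\varepsilon/(4Z)$ in conditional expectation. If $B=\emptyset$, a capture is certain and the claim holds.

Suppose $B\ne\emptyset$, and let $g(\pi)=\mathbf E[a(v)\mid\pi]$. Differentiating this polynomial gives the fingerprinting identity (see [13])
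$$\mathbf E\Big[a(v)\sum_{i\in B}(v_i-\pi)\,\Big|\,\pi\Big]=\pi(1-\pi)g'(\pi).$$
Its average over $\pi$ is $(g(1-\varepsilon)-g(\varepsilon))/Z$. Also $\mathbf E(v_i-\pi)^2=\mathbf E\,\pi(1-\pi)\le1/Z$. Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, and $n\varepsilon=1/4$, the sum of logarithms increases in expectation by at least
$$\frac\varepsilon Z\Big(g(1-\varepsilon)-g(\varepsilon)-\frac14\Big).\tag{1}$$

If $a(1,\dots,1)=1$ and $a(0,\dots,0)=0$, then $g(1-\varepsilon)\ge1-n\varepsilon=3/4$ and $g(\varepsilon)\le1/4$. Thus (1) is at least $\varepsilon/(4Z)$.

Otherwise a capture occurs whenever all $2n$ shared bits are 1, or else whenever they are all 0. These two events have the same probability, which is at least
$$\frac1Z\int_\varepsilon^{2\varepsilon}\frac{(1-\pi)^{2n}}{\pi}\,d\pi\ \ge\ \frac{\ln2}{4Z}\ \ge\ \frac1{6Z}.$$
Captures then contribute at least $1/(2Z)\ge2\varepsilon/Z$, while (1) is at least $-5\varepsilon/(4Z)$. This proves the claim.

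Let $S$ be the number of trials until the extended run stops, truncated at $L$. Summing the claim gives
$$\mathbf ES\le16nZ\cdot4K\ln(8K)\le L/4.$$
Hence $S=L$ with probability at most $1/4$. With probability at least $1/2$, therefore, the extended run succeeds in fewer than $L$ trials, and then the real run terminates within the epoch.

The expected number of mistakes is at most $2L$. The stated bounds follow from Lemma 3.1. □

The rule also handles analog inputs. Consider a binary target with weights $w^*\in[-1,1]^n$ and threshold $|t^*|\le n$. Learning *with margin* $\gamma\le1/4$ means that the teacher may use only inputs with $|w^*\cdot x-t^*|\ge\gamma$.

**Corollary 3.5** *For inputs in $[0,1]^n$, there is a local rule which learns with margin $\gamma$ and makes $O(n^4\log^4(n/\gamma))$ expected mistakes.*

**Proof:** Let $\delta$ be the largest power of two not exceeding $\gamma/(2n)$, and replace $H$ by $H/\delta$. The argument of Lemma 3.3 shows that at a capture all busy inputs are less than $\delta$. They are recorded as zero. Every other synapse stores $x_i$ rounded to an adjacent multiple of $\delta$. It rounds so that $u_ix_i$ does not increase if $a=0$, and does not decrease if $a=1$.

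The recorded vector $x'$ satisfies $u\cdot x'\le w\cdot x$ in the first case and $u\cdot x'\ge w\cdot x$ in the second. It has the same label as $x$, with margin at least $\gamma/2$. Hence it is a counterexample for $A$.

All representations within distance $\gamma/(4n+4)$ of the target classify such vectors correctly, so Vaidya's algorithm gives $M=O(n\log(n/\gamma))$. A stored input has $O(\log(n/\gamma))$ bits. With $K$ adjusted accordingly, the proof of Theorem 3.4 applies unchanged. □

Additional output levels can take the place of the shared signal.

**Theorem 3.6** *There is a deterministic local rule for a $(k+2n)$-level neuron which learns every $n$-input $k$-ary weighted multilinear threshold function with at most $K+M(n+1)$ mistakes.*

**Proof:** Take $\rho(p)=\min(p,k-1)$ and $\Gamma=2nk$, with $H$ as in Figure 2. Use the thresholds of $A$, followed by $t_{k-1+j}=H\Gamma^j/2$ for $1\le j\le2n$. A busy synapse takes weight $H\Gamma^{2i-1+d_i}$, and any other synapse takes weight $u_i$.

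If $x$ is zero on $B$, then $p\le k-1$ and a capture is valid. Otherwise let $j$ be the largest exponent among the busy synapses with nonzero input. Then
$$H\Gamma^j/2\le H\Gamma^j-H\le w\cdot x\le H+n(k-1)H\Gamma^j<H\Gamma^{j+1}/2.$$
So $p=k-1+j$, which identifies both $i$ and $d_i$, and we call accept$(i,d_i)$. Every mistake thus causes one valid call, and Lemma 3.2 gives the bound. □

## 4 Limits on Local Learning

Both lower bounds use a teacher which places nearly all information about the target in the correlations between inputs. We need the following case of Theorem 1 of Chen, Dafnis and Paouris [3]. If a centered Gaussian vector $X$ has unit variances and covariance at most $2I$, then for all nonnegative measurable functions $\varphi_i$,
$$\mathbf E\prod_i\varphi_i(X_i)\le\prod_i\big(\mathbf E\varphi_i(X_i)^2\big)^{1/2}.\tag{2}$$
Below, $G$ denotes a standard Gaussian variable.

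**Lemma 4.1** *Let $U$ be a subspace of $\mathbf R^m$ such that $u_i^2\le\|u\|^2/10$ for all $u\in U$ and all $i$. There is a centered Gaussian vector $X$, with unit variances and orthogonal to $U$, such that for all $\mu\in\mathbf R^m$ and all nonnegative $\varphi_i$,*
$$\mathbf E\prod_i\varphi_i(X_i+\mu_i)\le e^{\|\mu\|^2/4}\prod_i\big(\mathbf E\varphi_i(G)^4\big)^{1/4}.$$

**Proof:** The covariance is constructed as in Saunderson et al. [10]. Let $P$ be the orthogonal projection onto $U$, so that $P_{ii}\le1/10$, and let $Q=I-P$. The matrix $(Q_{ij}^2)$ differs from $I$ by a matrix whose $i$th absolute row sum is at most $3P_{ii}\le0.3$. By the Neumann series, the equations $\sum_jQ_{ij}^2y_j=1$ have a solution with $|y_j-1|\le3/7$.

The covariance $Q\,\mathrm{diag}(y)\,Q$ has unit diagonal, annihilates $U$, and is at most $2I$. Apply (2), and then the Cauchy–Schwarz inequality in the form
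$$\mathbf E\varphi_i(G+\mu_i)^2=\mathbf E\big[\varphi_i(G)^2e^{\mu_iG-\mu_i^2/2}\big]\le e^{\mu_i^2/2}\big(\mathbf E\varphi_i(G)^4\big)^{1/2}.\qquad□$$

We will divide the synapses into groups. The *view* of a group consists of its private tapes and the inputs it has received. The teacher will follow a *schedule* which prescribes the broadcast of every trial, so the weights of a group are a function of its view. We extend the rule arbitrarily to histories which cannot occur.

We compare two processes which start from the same independent views. In the *reference process*, each group draws its next input independently, from a law determined by its own view. The *real process* is the one run by the teacher, and may be halted at any moment. It has *loss* $\kappa$ if, given the past, the inputs $x^i$ to the groups in each trial that it begins satisfy
$$\mathbf E\prod_i\varphi_i(x^i)\le e^\kappa\prod_i\big(\mathbf E_{\rm ref}[\varphi_i(x^i)^4\mid\text{view of group }i]\big)^{1/4}$$
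for all nonnegative $\varphi_i$.

**Lemma 4.2** *For each group, fix an event determined by its view after $r$ trials. Let $Y$ be the number of these events which occur, and suppose that $\lambda=\mathbf E_{\rm ref}Y\le\Lambda$ and $0<\delta\le\Lambda$. The probability that a real process of loss $\kappa$ completes $r$ trials with $|Y-\lambda|>\delta$ is at most $2\exp(r\kappa-\delta^2/(16\Lambda))$.*

**Proof:** Let $V_i$ be the view of group $i$ after $r$ trials, and let $\chi$ indicate that these trials are completed. For all nonnegative $F_i$,
$$\mathbf E\Big[\chi\prod_iF_i(V_i)\Big]\le e^{r\kappa}\prod_i\big(\mathbf E_{\rm ref}F_i(V_i)^4\big)^{1/4}.$$
For $r=0$ this follows from independence. For the inductive step, condition on the first $r-1$ trials and use the definition of loss. Then apply the inductive hypothesis to the functions $(\mathbf E_{\rm ref}[F_i^4\mid\text{previous view}])^{1/4}$.

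Now let $F_i$ be $e^{\theta/4}$ on the $i$th event and 1 elsewhere, where $|\theta|\le1$. Since $e^\theta-1\le\theta+\theta^2$,
$$\mathbf E\big[\chi e^{\theta(Y-\lambda)/4}\big]\le e^{r\kappa+\Lambda\theta^2/4}.$$
Apply Markov's inequality with $\theta=\pm\delta/(2\Lambda)$. □

We first show that Corollary 3.5 fails for signed inputs.

**Theorem 4.3** *Let $\gamma\le1/4$, $b=\lceil\log_2(1/\gamma)\rceil$ and $n\ge20480\,b$. Consider any local rule for learning with margin $\gamma$ on inputs in $[-1,1]^n$. It may use a shared signal, and the exact value of $w\cdot x$ may be broadcast. For some teacher and some target with $w^*\in\{0,1\}^n$ and $t^*=0$, the rule makes at least $1/\gamma^2$ mistakes with probability at least $1/2$.*

**Proof:** The groups are $m=10240\,b$ pairs of synapses. All other inputs and target weights are zero. The target weights of each pair are chosen uniformly and independently from $(1,0)$ and $(0,1)$.

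In each trial let $v_i\in\mathbf R^2$ be a unit vector orthogonal to the present weights of pair $i$, chosen as a function of those weights. Let $\Delta_i$ be its inner product with the target weights of the pair. Call the pair *good* if $\Delta_i^2\ge1/2$, and halt if fewer than $m/4$ pairs are good.

Otherwise $\|\Delta\|^2\ge m/8$, and Lemma 4.1 gives a vector $X$ orthogonal to $\Delta$. With $\sigma=1/(5\sqrt b)$, the teacher sets
$$\mu=\pm\frac{\gamma\Delta}{\sigma\|\Delta\|^2},\qquad x^i=\sigma(X_i+\mu_i)v_i,$$
taking the plus sign iff the learner's threshold is positive. Note that $\|\mu\|\le\gamma$. Halt if some $|X_i|>4\sqrt b$. Otherwise $x\in[-1,1]^n$, $w\cdot x=0$ and $w^*\cdot x=\pm\gamma$, so $x$ is a counterexample.

This teacher does not consult the random choices of the rule, so we may fix all of them, including the shared signals. Each broadcast is determined by the threshold, and each threshold by the earlier broadcasts. This gives a schedule which is independent of the target. In the reference process pair $i$ receives $\sigma Gv_i$, which is also independent of the target. The loss is at most $\gamma^2/4$.

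Consider $\lceil\gamma^{-2}\rceil\le4^b$ trials. Every view of a pair is good for at least one of its two targets. By Hoeffding's inequality over the target, the reference expectation of the number of good pairs in a given trial is at least $3m/8$, except with probability $e^{-m/32}$. Apply Lemma 4.2 with $\Lambda=m$ and $\delta=m/8$. The total probability of halting is at most
$$4^b\big(e^{-m/32}+2e^{1-10b}+2me^{-8b}\big)<1/2.$$
Averaging gives a fixed target with the required property. □

The perceptron makes at most $n^2/\gamma^2$ mistakes on these targets (Novikoff [7]). With $n=\Theta(\log(1/\gamma))$ signed inputs, it is therefore optimal among local rules up to logarithmic factors.

We now return to $\mathbf Z_k^n$ and show that Theorem 3.6 needs polynomially many levels, even when private tapes are allowed.

A *block* is a group of $810\,b$ synapses, with 405 synapses of each *value* $\pm2^j$, $0\le j<b$. For a Boolean input $y$ to a block, let $\mathrm{val}(y)$ be the total value and $\ell(y)$ the total weight of the synapses which receive 1. Given $\tau>0$, we classify blocks as follows.

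- A block is *high* if some $y$ has $\mathrm{val}(y)\le1$ and $\ell(y)\ge\tau$.
- It is *low* if it is not high, and some $y$ has $\mathrm{val}(y)\ge5$ and $\ell(y)<\tau/2$.
- Otherwise it is *linear*.

In the first two cases the lexicographically first such $y$ is the *witness* of the block.

**Lemma 4.4** *A linear block has a slope $a\in[\tau/20,2\tau]$, determined by its weights, such that every synapse of value $v$ has weight within $6\tau$ of $av$.*

**Proof:** Let $A_j$ and $-B_j$ be the average weights of the synapses of values $2^j$ and $-2^j$. Each synapse of value 1 has weight less than $\tau$, and any five have total weight at least $\tau/2$. Hence $\tau/10\le A_0<\tau$.

Suppose $\mathrm{val}(y)=0$ and $y$ leaves five synapses of value 1 unused. Then $\ell(y)<\tau$, and adding those five shows that $\ell(y)>-5\tau$. Thus $|\ell(y)|\le5\tau$.

Average this bound over all choices of 200 synapses of each of the values $\pm2^j$. Do the same for 400 synapses of value $2^j$ and 200 of value $-2^{j+1}$. This gives
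$$|A_j-B_j|\le\tau/40,\qquad|2A_j-B_{j+1}|\le\tau/40.$$
Hence $|2A_j-A_{j+1}|\le\tau/20$. With $a=A_{b-1}/2^{b-1}$, downward induction gives $|A_j-2^ja|\le\tau/20$ for all $j$. The case $j=0$ bounds $a$.

Finally, pair one synapse with each synapse of the opposite value and average. This puts its weight within $5\tau$ of $B_j$ if its value is $2^j$, and within $5\tau$ of $-A_j$ if its value is $-2^j$. □

**Theorem 4.5** *There is a constant $c>0$ with the following property. Let $q\ge k$ and $b=\lfloor c\sqrt n/q^2\rfloor$. For every local rule for a $q$-level neuron which uses no shared signal, some target and teacher force at least $T=\lfloor4^b/n^2\rfloor$ mistakes with probability at least $1/2$.*

**Proof:** We may assume that $2^b\ge n\ge2$. Let $N=5120\,q^2b$. The groups are $24q^2N$ blocks, which fit into $n$ synapses if $c$ is small. All other inputs are zero. Choose $s_i\in\{1,2\}$ uniformly and independently. The target is 1 if $\sum_is_i\mathrm{val}(x^i)\ge5N$, and 0 otherwise.

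Fix the tape of the threshold unit. We construct the schedule and the reference process one trial at a time, without using $s$. The construction depends on the tape only through the thresholds displayed so far, so the teacher can carry it out.

Let $t$ be the threshold such that the prediction is 0 iff $w\cdot x<t$. If $t\le0$, both processes use the counterexample $x=0$. Otherwise put $\tau=t/N$.

*Selecting blocks.* Suppose a block has witness $y$. The $q+1$ numbers $N(1+j/q)\ell(y)$, $0\le j\le q$, form a monotone sequence. Two consecutive ones therefore have the same level. Let $j$ and $j+1$ be the first such indices, and let $p$ be that level. The *type* of the block consists of $j$, $p$, and whether the block is high or low. The type of a linear block is $\lfloor\log_{1.1}(20a/\tau)\rfloor$, and for these types we put $j=0$.

There are at most $2q^2+40\le12q^2$ types. Choose one whose expected number of blocks in the reference process is at least $2N$. Take the shortest initial segment of blocks in which this expectation reaches $N(1+(j+\frac12)/q)$. Let $J$ be the set of blocks in the segment which actually have the chosen type. Whether a block belongs to $J$ depends only on its own view. Blocks outside $J$ receive zero in both processes.

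Halt the real process unless $|J|$ is within $N/(4q)$ of its reference expectation. If it continues, then
$$N\le N(1+j/q)\le|J|\le N(1+(j+1)/q)\le2N.$$

*High and low types.* In both processes each block of $J$ receives its witness. For a high type, the target sum is at most $4N$ and $w\cdot x\ge N\tau=t$. For a low type, the target sum is at least $5N$ and $w\cdot x<t$. So $x$ is a counterexample with a prescribed label. Moreover, $w\cdot x$ is the average of the numbers $|J|\ell(x^i)$, $i\in J$. Each of these has level $p$, so the output is $p$.

*Linear types.* Halt unless each of the two values of $s_i$ occurs at least $N/4$ times in $J$. The slopes can be written as $a_i=a_0\alpha_i$, with $a_0\ge\tau/20$ and $1\le\alpha_i\le1.1$.

Consider a vector $u=\beta\alpha+\beta's\in\mathbf R^J$. If $s_i=1$ and $s_l=2$, then $2u_i-u_l=\beta(2\alpha_i-\alpha_l)$, where $2\alpha_i-\alpha_l\ge0.9$. It follows that $|\beta|+|\beta'|\le9\max(|u_i|,|u_l|)$. Summing over $N/4$ disjoint pairs gives
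$$\|u\|^2\ge N(|\beta|+|\beta'|)^2/324.\tag{3}$$
Since $|u_i|\le2(|\beta|+|\beta'|)$ and $N\ge20480$, Lemma 4.1 supplies a vector $X$ orthogonal to both $a$ and $s$.

Among the $q$ numbers $-30bt,-60bt,\dots,-30qbt$, let $h$ be the first which is farther than $14bt$ from all $q-1$ thresholds. Put $\sigma=2^b/(10\sqrt b)$, and let $\mu$ be the shortest vector with
$$\sigma\,a\cdot\mu=h,\qquad\sigma\,s\cdot\mu=7N.$$
By (3) and the bound $|h|/a_0\le600\,qbN$,
$$\|\mu\|^2=O(q^2b^2N/\sigma^2)=O(q^4b^4/4^b).$$
Thus $T\|\mu\|^2\le1$ if $c$ is small.

Let $z_i$ be the integer nearest to $\sigma(X_i+\mu_i)$. Block $i$ receives a fixed binary encoding of $z_i$, which has value $z_i$ and uses at most $b$ synapses. Integers of magnitude at least $2^b$ are encoded by zero. The reference process does the same with $G$ in place of $X_i+\mu_i$. The loss is therefore at most $1/(4T)$.

Halt if some $|X_i|>4\sqrt b$. Otherwise all $|z_i|<2^b$. Then $s\cdot z\ge7N-2N$, so $f(x)=1$. By Lemma 4.4,
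$$|w\cdot x-h|\le2N(6b\tau+\tau)\le14bt.$$
So $w\cdot x<0<t$, and $w\cdot x$ has the same level as $h$. Again $x$ is a counterexample with a prescribed broadcast.

*The probability of halting.* Consider a trial with a linear type. By Hoeffding's inequality over $s$, the reference expectation of the number of blocks of $J$ with each value of $s_i$ is at least $3N/8$, except with probability $2e^{-N/64}$.

In every trial at most three counts must be controlled. Apply Lemma 4.2 to each, with $\Lambda=2N$ and $\delta=N/(4q)\le N/8$. The probability of halting within $T$ trials is at most
$$T\big(2e^{-N/64}+6e^{1-10b}+2ne^{-8b}\big)<1/2.$$
Averaging over the tape and over $s$ gives a fixed target. □

**Corollary 4.6** *Fix $k$. For local rules without a shared signal, $\Theta(\log n)$ bits of output precision are necessary and sufficient for a polynomial mistake bound.*

**Proof:** By Theorem 3.6, $k+2n$ levels suffice. By Theorem 4.5, a polynomial bound requires $q=\Omega(n^{1/4}/\sqrt{\log n})$. □

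## 5 Conclusion

A single $k$-ary neuron can learn every function that it can compute, by a local rule, with polynomially many expected mistakes. The rule needs only a shared random signal which the teacher does not see in advance. For fixed $k$, the signal can be exchanged for $\Theta(\log n)$ bits of output precision, so multi-valued neurons have a provable advantage over binary ones when no such signal is available. The result depends on the inputs being nonnegative: for signed real inputs, no local rule improves substantially on the perceptron's dependence on the margin.

We have not determined the best polynomial in Theorem 3.4. The number of levels needed without a shared signal also remains open, between roughly $n^{1/4}$ and $n$.
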